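\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{ass}[theo]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Hölder-Gauss Approximation\\ for High-Dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Hölder-Gauss approximation of Bastian, Tieplova, Dörnemann and Kutta, which calibrates a multiscale change point detector for an open-ended, high-dimensional data stream. The proof has two parts. One union bound traps the event of never raising an alarm between two finite systems of linear inequalities. A Lindeberg argument, given in full, then compares these systems with their Gaussian versions. Only textbook facts on Gaussian and subgaussian variables are quoted. The argument also gives an explicit rate, uniformly over all thresholds, under a weaker condition on the dimension.
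\end{abstract}

\section{Introduction}

In this paper, we give a short and self-contained proof of the Hölder-Gauss approximation of Bastian, Tieplova, Dörnemann and Kutta \cite[Theorem 2.2]{BTDK}. Their theorem concerns a multiscale CUSUM detector, which compares a training sample of $N$ vectors in $\R^d$ with every window of the stream that follows it. It says that the null distribution of the all-time supremum of the detector hardly changes when the noise is made Gaussian, even if $\log d$ grows like a power of $N$.

Two features separate this statement from a central limit theorem for maxima: there are infinitely many scans, and their variances come arbitrarily close to zero. One observation deals with both. The event that the detector stays below a threshold is an intersection of linear inequalities, and it does not change if each inequality is divided by its own standard deviation. A scan over a window of length $h$ then becomes a sum of variance one, in which each term has standard deviation at most $\min(h,N)^{-1/2}$, \emph{however late the window occurs}. Consequently, the monitoring horizon enters the approximation error only through the logarithm of the number of inequalities. We can therefore afford the very long horizon $(dN)^4$. Beyond it, the incoming noise moves the detector by $\mathcal O(1/(dN))$, which is small enough to be removed by a union bound over the $d$ components.

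What remains is a central limit theorem for orthants. We prove it as well, using a single smooth function for both anti-concentration and the replacement of summands. Our contributions are the following.
\begin{itemize}
\item[(I)] We derive the theorem from two lemmas, both proved here from first principles. We need no truncation of the noise, no comparison of Gaussian laws with different covariances, and no modulus of continuity for partial sums. No high-dimensional limit theorem or anti-concentration inequality is quoted.
\item[(II)] We obtain a finite-sample bound that is uniform over all real thresholds. It tends to zero if $\log d=\mathcal O(N^{C_1})$ with $C_1<\frac{1-2\beta}{10-18\beta}$, where $\beta$ is the weight parameter. The condition in \cite{BTDK} is $C_1<\frac{1-2\beta}{12-18\beta}$.
\item[(III)] In a few more lines, we get the same bound for the segmentation statistic of \cite[Theorem 3.1]{BTDK}.
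\end{itemize}

\noindent After a discussion of earlier work, Section~\ref{sec:seq} states the result for sequential detection and Section~\ref{sec:seg} the one for segmentation. The Supplement contains the proofs.

\subsection{Related literature}

Hölder-Gauss approximations were introduced in \cite{BTDK} as a counterpart, for growing dimension, of the invariance principles that begin with Lamperti \cite{Lamperti}. The monitoring framework is due to \cite{CSW}, and max-norm monitoring over a finite horizon was studied in \cite{GSHD}.

The only earlier proof of the theorem that we know is the one in \cite[Appendix A]{BTDK}. It cuts time at $N^{1+\zeta}$ and controls later times by a modulus of continuity on an unbounded domain. It then discards short windows, truncates the summands and applies a Gaussian approximation for degenerating variances \cite{CWK}. The truncation is undone with Nazarov's inequality \cite{CCKNaz} and a modified form of the Gaussian comparison theorem of \cite{CCK15}. We keep two ideas from that proof: short windows are negligible, and at late times only the training sum matters. The standardization, the long horizon and the resulting two-sided inclusion are where our reduction differs.

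Our orthant bound, Lemma~\ref{lem:clt}, belongs to the theory started in \cite{CCK13}. Sharper bounds of this kind are known \cite{CCK17,CCKK22,CCKK26}, and their invariance under rescaling of coordinates is a standard remark. We include a proof because the weak version needed here takes only about a page. Its ingredients have the following sources. Lindeberg's method was combined with a soft maximum by Chatterjee \cite{Cha1}. Our logistic test function is the one used in \cite{CCKK26}, where it is traced to McFadden \cite{McF}. The integration by parts in Step~2 is the computation behind Chatterjee's proof of the Sudakov--Fernique inequality \cite{Cha2}, and Chernozhukov and Koike \cite[Theorem 1]{CK26} prove Nazarov's inequality by a closely related one. Step~3 is a continuous form of the randomized Lindeberg method of Deng and Zhang \cite{DZ}; see \cite{AL} for a related Bernoulli interpolation. These comparison arguments typically use that soft-maximum weights are stable under bounded shifts. We use Jensen's inequality at this point, which is why no truncation is needed.

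\section{Statistical methodology: Sequential detection}\label{sec:seq}

We first recall the detector of \cite{BTDK} and then state the approximation.

\subsection{Model and method}

The data are random vectors $X_1,X_2,\ldots$ in $\R^d$, of which the first $N$ form the training sample. The null hypothesis $H_0$ says that $X_n=\mu+\varepsilon_n$ for all $n$, with a fixed $\mu\in\R^d$ and centered noise $\varepsilon_n$. Write $\|\cdot\|$ for the maximum norm and fix $\beta\in[0,1/2)$. After $k$ monitoring observations, the detector equals
\begin{equation}\label{e:det}
\widehat\Gamma_N^\beta(k):=\max_{0\le \ell<k}\frac{N^{1/2}}{(k-\ell)^\beta(N+k)^{1-\beta}}
\Big\|\frac{k-\ell}{N}\sum_{n=1}^N X_n-\sum_{n=N+\ell+1}^{N+k}X_n\Big\|.
\end{equation}
An alarm is raised when it first exceeds a threshold, so the level of the test is determined by the law of $\sup_{k\ge1}\widehat\Gamma_N^\beta(k)$ under $H_0$.

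\subsection{Theoretical analysis}

The dimension and the law of the noise may depend on $N$, but the constants below may not. We write $\|U\|_{\Psi_2}:=\inf\{s>0:\E\exp(U^2/s^2)\le2\}$ for the subgaussian norm.

\begin{ass}\label{ass}\leavevmode
\begin{enumerate}[label=(A-\arabic*)]
\item\label{a1} $d=\mathcal O(\exp(N^{C_1}))$ for some $0<C_1<\frac{1-2\beta}{10-18\beta}$.
\item\label{a2} The vectors $\varepsilon_1,\varepsilon_2,\ldots$ are i.i.d.\ and centered.
\item\label{a3} $\|\varepsilon_{1,j}\|_{\Psi_2}\le C_2$ for all $j$.
\item\label{a4} The variances $\sigma_j^2:=\E\varepsilon_{1,j}^2$ satisfy $0<\underline\sigma\le\sigma_j\le\bar\sigma<\infty$ for all $j$.
\end{enumerate}
\end{ass}

Let $Z_1,Z_2,\ldots$ be i.i.d.\ centered Gaussian vectors with the covariance of $\varepsilon_1$, and let $\widetilde\Gamma_N^\beta(k)$ be \eqref{e:det} computed from the $Z_n$. Put
\begin{equation}\label{e:delta}
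L:=\log(dN),\qquad \delta:=\Big(\frac{L^{10-18\beta}}{N^{1-2\beta}}\Big)^{1/(10-16\beta)}.
\end{equation}

\begin{theo}[Hölder-Gauss approximation]\label{thm:main}
Assume $H_0$ and \ref{a2}--\ref{a4}. There is a constant $C$, depending only on $C_2,\underline\sigma,\bar\sigma$, such that for all $N\ge3$ and $d\ge1$
\[
\sup_{x\in\R}\Big|\PR\Big(\sup_{k\ge1}\widehat\Gamma_N^\beta(k)\le x\Big)-\PR\Big(\sup_{k\ge1}\widetilde\Gamma_N^\beta(k)\le x\Big)\Big|\le C\delta .
\]
If \ref{a1} holds as well, the right side tends to zero as $N\to\infty$.
\end{theo}

This contains \cite[Theorem 2.2]{BTDK}, which asserts convergence to zero, uniformly over $x>x_0>0$, under \ref{a2}--\ref{a4} and $C_1<\frac{1-2\beta}{12-18\beta}$. It also covers the range $C_1\le\frac{1-2\beta}{12-22\beta}$ mentioned in \cite[Appendix A]{BTDK}, because $10-18\beta<12-22\beta$. We do not claim that our exponent is optimal.

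\section{Statistical methodology: Segmentation}\label{sec:seg}

For a fixed sample $X_1,\ldots,X_N$, the confidence intervals of \cite{BTDK} are calibrated by $D:=\max|\gamma_j(n,h)|$, where
\[
\gamma_j(n,h):=\frac{\sum_{m=n-h+1}^{n}X_{m,j}-\sum_{m=n+1}^{n+h}X_{m,j}}{N^{1/2-\beta}h^\beta}
\]
and the maximum runs over $1\le j\le d$ and $1\le h\le n\le N-h$. Let $\widetilde D$ be the same statistic computed from $Z_1,\ldots,Z_N$.

\begin{theo}\label{thm:seg}
Assume \ref{a2}--\ref{a4} and $X_n=\mu+\varepsilon_n$ for $n\le N$. Then, for all $N\ge3$ and $d\ge 1$,
\[
\sup_{x\in\R}\big|\PR(D\le x)-\PR(\widetilde D\le x)\big|\le C\delta,
\]
where $C$ depends only on $C_2,\underline\sigma,\bar\sigma$.
\end{theo}

\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplement}\end{center}

\noindent Section~\ref{app:main} proves Theorem~\ref{thm:main} and Section~\ref{app:seg} proves Theorem~\ref{thm:seg}. The four textbook facts \ref{f1}--\ref{f4} that we use are listed in Section~\ref{app:back}.

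\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Constants $C$ may change from line to line. We may assume $\delta\le1$. After enlarging $C_2$ we may also assume $C_2\ge2\bar\sigma$, so that the $Z_n$ satisfy \ref{a2}--\ref{a4} too. A tilde always means that $\varepsilon_n$ is replaced by $Z_n$. By \ref{f2}, we can fix a constant $c=c(C_2)$ such that, for either noise,
\begin{equation}\label{e:c}
\Big\||I|^{-1/2}\sum_{n\in I}\varepsilon_{n,j}\Big\|_{\Psi_2}\le c\qquad\text{for all $j$ and all finite $I\ne\emptyset$.}
\end{equation}

We index a window by its endpoint $m=N+k$ and its length $h=k-\ell$, so that $m>N$ and $1\le h\le m-N$. Define
\[
S:=\frac1{\sqrt N}\sum_{n=1}^N\varepsilon_n,\qquad
R_{m,h}:=\sqrt{\frac{N}{mh}}\sum_{n=m-h+1}^m\varepsilon_n,\qquad
G_{m,h}:=\Big(\frac hm\Big)^{1-\beta}S-\Big(\frac hm\Big)^{1/2-\beta}R_{m,h}.
\]
Under $H_0$ the mean cancels in \eqref{e:det}, and $T:=\sup_k\widehat\Gamma_N^\beta(k)=\sup_{m,h}\|G_{m,h}\|$. We choose a horizon, a minimal window length and a margin:
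\[
M:=(dN)^4,\qquad H:=L^9\delta^{-8},\qquad \eta:=\frac{5c}{dN}.
\]
By \eqref{e:delta},
\begin{equation}\label{e:H}
(L^9/H)^{1/8}=\delta=\sqrt L\,(H/N)^{1/2-\beta}.
\end{equation}
Since $\delta\le1\le L$, this gives $1\le H\le N$, and hence $1/N\le\delta$. Finally, set
\[
Q(x,y):=\PR\Big(\max_{m\le M,\ h\ge H}\|G_{m,h}\|\le x,\ \ \|S\|\le y\Big).
\]
The first lemma reduces the detector to these finitely many inequalities.

\begin{lemma}\label{lem:sandwich}
For $x\ge x_1:=4c\delta$,
\[
Q(x,x-\eta)-1/N\le\PR(T\le x)\le Q(x,x)+1/N .
\]
The same holds for $\widetilde T$ and $\widetilde Q$.
\end{lemma}

The second lemma compares a finite system of inequalities with its Gaussian version. Inequalities between vectors are meant componentwise. The number of summands does not appear in the bound.

\begin{lemma}\label{lem:clt}
Let $W=\sum_{n=1}^M\xi_n$ be a sum of independent centered vectors in $\R^p$, and let $Y$ be a centered Gaussian vector with the covariance of $W$. Let $s_{n,i}$ be the standard deviation of $\xi_{n,i}$. Suppose that for some $K\ge2$ and $\rho\in(0,1]$, and all $n,i$,
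\[
\sum_{n'=1}^M s_{n',i}^2=1,\qquad s_{n,i}\le\rho,\qquad \|\xi_{n,i}\|_{\Psi_2}\le Ks_{n,i}.
\]
Then, with $\tau:=\log(ep/\rho)$ and a constant $C$ depending only on $K$,
\[
\sup_{b\in\R^p}\big|\PR(W\le b)-\PR(Y\le b)\big|\le C(\rho^2\tau^9)^{1/8}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The event defining $Q(x,y)$ puts upper bounds on the components of $\pm S$ and of $\pm G_{m,h}$ with $m\le M$, $h\ge H$. These are $p\le2dM^2$ variables of the form $\sum_{n\le M}a_n\varepsilon_{n,j}$. Divide each by its standard deviation $\sigma_j|a|_2$, where $|a|_2$ is the Euclidean norm, and collect the results in a vector $W$. The event becomes $\{W\le b\}$ for some $b$, and $W=\sum_n\xi_n$ with $\xi_n$ a linear function of $\varepsilon_n$. The vector $\widetilde W$ is Gaussian with the same covariance.

In each coefficient vector $a$, every nonzero value is repeated $N\ge H$ times or $h\ge H$ times. Therefore $s_{n,i}=|a_n|/|a|_2\le H^{-1/2}$. Lemma~\ref{lem:clt} applies with $\rho=H^{-1/2}$, $K=C_2/\underline\sigma$ and $\tau\le11L$. By \eqref{e:H},
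\begin{equation}\label{e:Q1}
\sup_{x,y}|Q(x,y)-\widetilde Q(x,y)|\le C\delta.
\end{equation}
Each $|\widetilde S_j|$ has a density bounded by $1/\underline\sigma$, so
\begin{equation}\label{e:Q2}
0\le\widetilde Q(x,x)-\widetilde Q(x,x-\eta)\le\sum_{j=1}^d\PR\big(x-\eta<|\widetilde S_j|\le x\big)\le\frac{d\eta}{\underline\sigma}\le C\delta .
\end{equation}
For $x\ge x_1$, Lemma~\ref{lem:sandwich}, \eqref{e:Q1} and \eqref{e:Q2} show that $\PR(T\le x)$ and $\PR(\widetilde T\le x)$ are both within $C\delta$ of $\widetilde Q(x,x)$. For $x<x_1$, by monotonicity, both are at most
\[
\widetilde Q(x_1,x_1)+C\delta\le\PR(|\widetilde S_1|\le x_1)+C\delta\le C\delta.
\]
This proves the bound. Under \ref{a1} we have $L=\mathcal O(N^{C_1})$ and $C_1(10-18\beta)<1-2\beta$, so $\delta\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sandwich}}

Consider the event on which
\begin{equation}\label{e:good}
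\|S\|\le2c\sqrt L\qquad\text{and}\qquad\|R_{m,h}\|\le2c\sqrt{N\log(dm)/m}\quad\text{for all }m,h.
\end{equation}
By \eqref{e:c}, \ref{f1} and a union bound, its complement has probability at most
\[
2d(dN)^{-4}+\sum_{m>N}2dm(dm)^{-4}\le2N^{-4}+N^{-2}\le1/N.
\]
The function $m\mapsto\log(dm)/m$ decreases to zero on $[3,\infty)$. So \eqref{e:good} has three consequences.
\begin{enumerate}[label=(\roman*)]
\item If $h<H$, then $\|R_{m,h}\|\le 2c\sqrt L$ and $h/m\le H/N$ give $\|G_{m,h}\|\le4c\sqrt L\,(H/N)^{1/2-\beta}=x_1$.
\item If $m>M$, then $\|G_{m,h}\|\le\|S\|+\eta$. Indeed, $\log(dM)\le5L\le5dN$, so $N\log(dM)/M\le5/(dN)^2$ and $\|R_{m,h}\|\le\eta$.
\item $\|S\|\le T$, because $G_{m,m-N}\to S$ as $m\to\infty$.
\end{enumerate}
Let $x\ge x_1$ and suppose that \eqref{e:good} holds. By (i) and (ii), the event defining $Q(x,x-\eta)$ implies $T\le x$. By (iii), $T\le x$ implies the event defining $Q(x,x)$. This proves both inequalities. We used only \eqref{e:c}, so they hold for the Gaussian noise as well.\qed

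\subsection{Proof of Lemma \ref{lem:clt}}

We may assume $\rho^2\tau^9\le1$. Put $\lambda:=\tau^{3/8}\rho^{-1/4}$, so that $\lambda\rho=(\rho^2\tau)^{3/8}\le1$. Realize $Y=\sum_n\zeta_n$ with independent centered Gaussian vectors $\zeta_n$ that have the covariances of the $\xi_n$.

Give every vector $y\in\R^p$ an additional coordinate $y_0:=0$, and define the probability weights
\[
\pi_i(y):=\frac{e^{y_i}}{\sum_{j=0}^pe^{y_j}},\qquad i=0,\ldots,p.
\]
They satisfy $\partial_j\pi_i=\pi_i(\mathbb I\{i=j\}-\pi_j)$ for $j\ge1$, and
\begin{equation}\label{e:shift}
\pi_i(y+v)=\frac{\pi_i(y)}{\sum_{j=0}^p\pi_j(y)e^{v_j-v_i}}.
\end{equation}
Our test function is $\pi_0$. Fix $b$, let $\one=(1,\ldots,1)\in\R^p$, and put
\[
F_W(t):=\E\,\pi_0\big(\lambda(W-b)-t\one\big),\qquad F_Y(t):=\E\,\pi_0\big(\lambda(Y-b)-t\one\big).
\]

\medskip\noindent\textbf{Step 1: Smoothing.}
If $y\le0$, then $\pi_0(y-\tau\one)\ge1-pe^{-\tau}\ge1-\rho$. Otherwise $\pi_0(y+\tau\one)\le e^{-\tau}\le\rho$. Since $0\le\pi_0\le1$, it follows that $\pi_0(y+\tau\one)-\rho\le\mathbb I\{y\le0\}\le\pi_0(y-\tau\one)+\rho$ for all $y$. Hence
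\begin{equation}\label{e:s1}
F_W(-\tau)-\rho\le\PR(W\le b)\le F_W(\tau)+\rho,
\end{equation}
and likewise for $Y$.

\medskip\noindent\textbf{Step 2: $F_Y$ varies slowly.}
In this step the weights are evaluated at $\lambda(Y-b)-t\one$. We have $F_Y'(t)=\E[\pi_0(1-\pi_0)]$. The covariances $r_{ij}:=\E Y_iY_j$ satisfy $r_{ij}\le1=r_{ii}$. So Gaussian integration by parts \ref{f3} gives
\[
\E\sum_{i=1}^pY_i\pi_i
=\lambda\,\E\Big[\sum_{i=1}^p\pi_i-\sum_{i,j=1}^pr_{ij}\pi_i\pi_j\Big]
\ge\lambda\,\E\big[(1-\pi_0)-(1-\pi_0)^2\big]=\lambda F_Y'(t).
\]
By \ref{f4}, the left side is at most $\E\max(0,Y_1,\ldots,Y_p)\le\sqrt{2\tau}$. Therefore
\begin{equation}\label{e:s2}
F_Y(\tau)-F_Y(-\tau)\le(2\tau)^{3/2}/\lambda.
\end{equation}

\medskip\noindent\textbf{Step 3: Replacing the summands.}
We show that for every $t$
\begin{equation}\label{e:s3}
|F_W(t)-F_Y(t)|\le C\lambda^3\rho.
\end{equation}
By \eqref{e:shift}, $\pi_0(y+\theta v)=\pi_0(y)/\sum_j\pi_j(y)e^{\theta v_j}$. Differentiate three times at $\theta=0$ and write $\kappa_r:=\sum_j\pi_j(y)v_j^r$. With Hölder's inequality, this bounds the third derivative of $\pi_0$ in direction $v$:
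\begin{equation}\label{e:third}
|\partial_v^3\pi_0(y)|=\pi_0(y)\,\big|\kappa_3-6\kappa_1\kappa_2+6\kappa_1^3\big|\le13\sum_{i=1}^p\pi_i(y)|v_i|^3 .
\end{equation}

Let $V$ be $\lambda\xi_n$ or $\lambda\zeta_n$. Then $\|V_i\|_{\Psi_2}\le K\lambda s_{n,i}\le K$ for $i\ge1$. By \ref{f1}, $\E V_i^6\le C(\lambda s_{n,i})^6$, and $\E e^{\theta(V_i-V_j)}\le C$ for $|\theta|\le2$ and $0\le j\le p$. We now apply Jensen's inequality for $z\mapsto1/z$ to \eqref{e:shift} twice, for fixed $y$ and $i\ge1$. Applying it to the average over $j$, and then using Cauchy--Schwarz, we get for $\theta\in[0,1]$
\begin{equation}\label{e:up}
\E\big[\pi_i(y+\theta V)|V_i|^3\big]\le\pi_i(y)\sum_{j=0}^p\pi_j(y)\,\E\big[e^{\theta(V_i-V_j)}|V_i|^3\big]\le C\lambda^3s_{n,i}^3\,\pi_i(y).
\end{equation}
Applying it to the expectation over $V$, we get
\begin{equation}\label{e:low}
\E\,\pi_i(y+V)\ge\frac{\pi_i(y)}{\sum_{j=0}^p\pi_j(y)\,\E e^{V_j-V_i}}\ge\frac{\pi_i(y)}C .
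\end{equation}
Expand $\pi_0(y+V)$ around $y$ to second order. The Taylor polynomial has the same mean for both choices of $V$. The remainder is $\frac12\int_0^1(1-\theta)^2\partial_V^3\pi_0(y+\theta V)\,d\theta$, which \eqref{e:third} and \eqref{e:up} control. Thus
\begin{equation}\label{e:swap}
\big|\E\,\pi_0(y+\lambda\xi_n)-\E\,\pi_0(y+\lambda\zeta_n)\big|\le C\lambda^3\sum_{i=1}^ps_{n,i}^3\,\pi_i(y).
\end{equation}

For $q\in[0,1]$, let $V^{(n)}$ have the mixture law $q\,\mathrm{Law}(\lambda\xi_n)+(1-q)\,\mathrm{Law}(\lambda\zeta_n)$. Take these vectors independent of each other and of all $\xi_n,\zeta_n$. Put
\[
U:=\sum_{n=1}^M V^{(n)}-\lambda b-t\one,\qquad U^{(n)}:=U-V^{(n)},\qquad \varphi(q):=\E\,\pi_0(U).
\]
Then $\varphi$ is a polynomial with $\varphi(0)=F_Y(t)$ and $\varphi(1)=F_W(t)$. The product rule, applied to the product of the mixture laws, gives
\[
\varphi'(q)=\sum_{n=1}^M\E\big[\pi_0(U^{(n)}+\lambda\xi_n)-\pi_0(U^{(n)}+\lambda\zeta_n)\big].
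\]
Condition on $U^{(n)}$. Use first \eqref{e:swap} and then \eqref{e:low}, which also holds for the mixture $V^{(n)}$, to obtain
\[
|\varphi'(q)|\le C\lambda^3\sum_{i=1}^p\sum_{n=1}^Ms_{n,i}^3\,\E\,\pi_i(U^{(n)})
\le C\lambda^3\sum_{i=1}^p\E\,\pi_i(U)\sum_{n=1}^Ms_{n,i}^3\le C\lambda^3\rho .
\]
The last inequality holds because $\sum_ns_{n,i}^3\le\rho$ and $\sum_{i\ge1}\pi_i\le1$. Integrating over $q$ proves \eqref{e:s3}.

\medskip\noindent\textbf{Conclusion.}
Combining \eqref{e:s1}, \eqref{e:s2} and \eqref{e:s3}, and inserting the value of $\lambda$,
\[
|\PR(W\le b)-\PR(Y\le b)|\le2\rho+(2\tau)^{3/2}/\lambda+C\lambda^3\rho\le C\rho^{1/4}\tau^{9/8}.
\]
This is the claimed bound.\qed

\section{Proof of Theorem \ref{thm:seg}}\label{app:seg}

We keep the conventions of Section~\ref{app:main}. By \eqref{e:c}, $\|\gamma_j(n,h)\|_{\Psi_2}\le2c(h/N)^{1/2-\beta}$. There are at most $dN^2$ scans. By \ref{f1} and \eqref{e:H}, the probability that some scan with $h<H$ exceeds $x_1=4c\delta$ in absolute value is at most $2dN^2(dN)^{-4}\le\delta$. For $x\ge x_1$, deleting these scans therefore changes $\PR(D\le x)$ and $\PR(\widetilde D\le x)$ by at most $\delta$.

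Each remaining scan, if there is any, has $2h\ge H$ nonzero coefficients of equal modulus. After standardization, Lemma~\ref{lem:clt} applies with $\rho=H^{-1/2}$, exactly as for \eqref{e:Q1}. This gives the bound for $x\ge x_1$.

The Gaussian scan with $j=1$ and $n=h=\lfloor N/2\rfloor$ has variance $2\sigma_1^2(h/N)^{1-2\beta}\ge2\underline\sigma^2/3$. Hence $\PR(\widetilde D\le x_1)\le C\delta$, and so $\PR(D\le x_1)\le C\delta$. By monotonicity, the bound also holds for $x<x_1$.\qed

\section{Background results}\label{app:back}

\begin{enumerate}[label=(F-\arabic*)]
\item\label{f1} If $\|U\|_{\Psi_2}\le s$, then $\PR(|U|>u)\le2e^{-u^2/s^2}$ for $u>0$, $\E U^6\le6s^6$ and $\E e^U\le2e^{s^2/4}$. These follow from Markov's inequality, from $1+z^3/6\le e^z$ for $z\ge0$, and from $U\le U^2/s^2+s^2/4$, respectively. A centered Gaussian variable with standard deviation $s$ has $\Psi_2$-norm at most $2s$.
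\item\label{f2} For independent centered variables, $\|\sum_nU_n\|_{\Psi_2}^2\le C\sum_n\|U_n\|_{\Psi_2}^2$ with an absolute constant $C$ \cite[Proposition 2.6.1]{Ver}.
\item\label{f3} Let $Y$ be a centered Gaussian vector, possibly with singular covariance, and let $g$ be smooth and bounded with bounded gradient. Then $\E[Y_ig(Y)]=\sum_j\E[Y_iY_j]\,\E[\partial_jg(Y)]$ \cite[Section 7.2]{Ver}.
\item\label{f4} Standard normal variables $Y_1,\ldots,Y_p$, however dependent, satisfy $\E\max(0,Y_1,\ldots,Y_p)\le\sqrt{2\log(p+1)}$. Indeed, Jensen's inequality gives $\exp\big(u\,\E\max(0,Y_1,\ldots,Y_p)\big)\le(p+1)e^{u^2/2}$ for $u>0$, and one takes $u=\sqrt{2\log(p+1)}$.
\end{enumerate}

\end{document}
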